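# Quantum Messages Make $n$ Workers as Cheap as Two: Near-Optimal Communication for Byzantine-Robust Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With variance reduction and compression, $n$ workers can find an $\varepsilon$-stationary point of a smooth non-convex function on $\mathbb R^d$ by uploading about $\sqrt n\,dL\Delta/\varepsilon^2$ numbers. We show that the factor $\sqrt n$ disappears when the workers may send qubits. For $d\ge n$ and moderate heterogeneity, the proposed method **Byz-QVR** uploads $\widetilde O(dL\Delta/\varepsilon^2)$ qubits in total, in $\widetilde O(L\Delta/\varepsilon^2)$ rounds. It tolerates Byzantine workers with unbounded quantum power and reaches the optimal error floor. In high dimension, every quantum protocol needs $\Omega(dL\Delta/\varepsilon^2)$ qubits, even with two honest workers and unlimited entanglement. No classical protocol can remove the factor $\sqrt n$. We thus determine the quantum communication complexity up to logarithmic factors and obtain an unconditional polynomial quantum advantage. Analogous results hold for Polyak–Łojasiewicz functions.

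## 1 Introduction

When a model is trained on data held by many devices, the messages that these devices upload are often the main expense. Some devices may also be faulty or malicious. Such *Byzantine* workers can send anything, so plain averaging is unsafe.

Gorbunov et al. (2023) address both difficulties with Byz-VR-MARINA, which compresses gradient differences and aggregates them robustly. Rammal et al. (2024) improve its rate and its limiting accuracy. Without attacks, these methods reduce to methods of the MARINA type (Gorbunov et al., 2021). Their total upload is then $\sqrt n$ times that of gradient descent with two workers, and attacks increase it further.

The factor $\sqrt n$ comes from a quadratic law: halving the error of a compressed average takes four times as many bits. Quantum algorithms improve on similar laws in query models (Montanaro, 2015; Sidford & Zhang, 2023). However, they access the data in superposition and trust every query. This suggests a first question.

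> **Q1:** *Can quantum messages provably reduce the communication of non-convex training when gradients are computed classically and some workers are Byzantine?*

To answer it, one needs lower bounds against arbitrary protocols. Existing bounds for compressed non-convex optimization restrict the algorithm and its compressor (Huang et al., 2022; Tyurin, 2025). This leads to a second question.

> **Q2:** *How much must the workers communicate when neither the algorithm nor the encoding of the messages is restricted?*

We answer both questions. Related work and the origins of our techniques are discussed in Appendix A.

**Table 1.** Leading term of the total upload, for $d\ge n$, full local gradients and tuned compression. Here $S=L\Delta/\varepsilon^2$, $\delta$ is the Byzantine fraction, and $\zeta^2$ is the heterogeneity. The theorems give the exact conditions.

| Method | Total upload | Attainable $\varepsilon^2$ |
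|---|---|---|
| Byz-VR-MARINA (Gorbunov et al., 2023) | $(\sqrt n+n\delta^{1/3})dS$ reals | $\delta\zeta^2\times$ compression ratio |
| Byz-DASHA-PAGE (Rammal et al., 2024) | $(\sqrt n+n\delta^{1/2})dS$ reals | $\delta\zeta^2$ |
| Any classical protocol (Thm. 2.2b) | $\Omega(\min\{\sqrt n,\zeta/\varepsilon\}dS)$ bits | |
| **Byz-QVR (Thm. 2.1)** | $\widetilde O(dS)$ qubits | $\delta\zeta^2$ |
| **Any quantum protocol (Thm. 2.2a)** | $\Omega(dS)$ qubits | |

**Our Contributions.** The workers are split into a fixed, unknown set $\mathcal G$ of $G$ good workers and a set $\mathcal B$ of at most $\delta n$ Byzantine workers. The task is to find $x$ with $\|\nabla f(x)\|\le\varepsilon$, where
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x).$$

⋄ **Robust aggregation at linear cost.** We estimate the mean of the good vectors to relative error $\eta$ with $\widetilde O((d+n)/\eta)$ qubits, for every $\eta\gtrsim\sqrt\delta$.

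⋄ **New method: Byz-QVR.** Combined with variance reduction on all dyadic time scales, this aggregator costs $\widetilde O(d+n)$ qubits per iteration on average. It needs no prior entanglement and no quantum access to the losses.

⋄ **A matching quantum lower bound.** The bound allows any number of rounds, unlimited entanglement and a free downlink.

⋄ **An unconditional separation.** A classical lower bound in the same model shows that the gain requires quantum resources. With many workers, the dependence on the accuracy improves from $\varepsilon^{-3}$ to $\varepsilon^{-2}$.

## 2 Byz-QVR: Byzantine-Tolerant Variance Reduction with Quantum Compression

**Communication model.** In each step of a *quantum protocol*, the server performs any operation, sends anything to any workers, and names one worker. That worker performs any operation depending on its function and returns one qubit. The parties may start with any input-independent entangled state. At the end, the server outputs a point. The *cost* is the worst-case number of uploaded qubits, and a classical bit counts as a qubit. Uploads that can be made simultaneously form one round. A *classical protocol* uses bits and shared randomness instead.

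Byzantine workers may collude and have unbounded quantum power. They know all the functions and all classical variables generated so far. They cannot act on the server's registers or on the good workers' messages.

**Compression.** A worker encodes a vector of small angles in a state that is close to a superposition of sparse strings.

**Definition 2.1 (Phase compressor).** Let $\theta\in\mathbb R^d$ and $p\in(0,1/2]$. For $c\in[d]$, let $(a_c,b_c)$ be the unit vector proportional to
$$\left(\frac{\cos(\theta_c/2)}{\sqrt{1-p}},\ \frac{\sin(\theta_c/2)}{\sqrt p}\right).$$
The state $\mathcal Q_{p,w}(\theta)$ is the normalized projection of $\bigotimes_c(a_c|0\rangle+b_c|1\rangle)$ onto the strings with at most $w$ ones.

This state fits in $\lceil w\log_2(d+1)\rceil$ qubits. The server decodes whatever it receives into the span of these strings.

Let $Y,Z$ be the Pauli matrices. The server keeps one *accumulator* qubit per coordinate. To *absorb* a message, it applies $\mathrm iZ$ to accumulator $c$, controlled on message qubit $c$. It then measures that message qubit in the basis
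$$\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle\quad(\text{hit}),\qquad \sqrt p\,|0\rangle-\sqrt{1-p}\,|1\rangle\quad(\text{miss}).$$
For the untruncated state, a hit rotates the accumulator by exactly $e^{\mathrm i\theta_cZ/2}$. Misses are rare, and the server repairs one by asking for $\theta_c$ classically (Lemma C.1).

**Robust aggregation.** Put $\kappa=1/50$ and $\Lambda=\lceil2\log_2(2n/\kappa^2)\rceil$.

> **Algorithm 1: $\mathrm{QAgg}(v_1,\dots,v_n;r,\sigma)$**
>
> 1. If $\sigma\ge r$, return $0$. Pad the vectors with zeros so that $d\ge n(\Lambda+1)/\kappa^4$.
> 2. Worker $i$ clips $v_i$ to norm $r^2/\sigma$, obtaining $\tilde v_i$. It reports the least positive multiple $R_i$ of $r$ with $R_i\ge\|\tilde v_i\|$. The server replaces reports outside $[r,2r^2/\sigma]$ by $r$, and aborts if $\sum_iR_i>3nr$.
> 3. Set $g=0$ and $s=r$. While $s>\sigma$: perform $M$ shots in sequence, add the average of their results to $g$, and halve $s$.
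> 4. Return $g$ without the padding.
>
> **One shot.** Let $q_i=\kappa R_i/(ns)$, $p_i=\min\{q_i,\frac12\}$ and $w_i=\min\{d,\lceil8q_id\rceil+\Lambda\}$.
>
> - The server broadcasts a fresh Haar-random orthogonal matrix $O$.
> - Worker $i$ rounds the entries of $\frac{\kappa\sqrt d}{ns}O\tilde v_i$ toward zero to multiples of $\kappa^2/n$, obtaining $\theta_i$. It sends $\mathcal Q_{p_i,w_i}(\theta_i)$.
> - The server absorbs all messages into accumulators initialized to $|+\rangle$. For each $i$, it repairs up to $w_i$ misses.
> - It applies $\exp(-\mathrm i\frac{\kappa\sqrt d}{2s}(Og)_cZ)$ to accumulator $c$ and measures $-Y$, obtaining $y_c\in\{\pm1\}$. The result is $\xi=\frac s{\kappa\sqrt d}O^\top y$.

Throughout, $\widetilde O$ hides factors polylogarithmic in the parameters and in the inverse failure probability.

**Lemma 2.1.** Suppose that $\frac1G\sum_{i\in\mathcal G}\|v_i\|^2\le r^2$, $\sigma>0$ and $\sigma\ge500\sqrt\delta\,r$. For a suitable $M=\widetilde O(1)$, QAgg returns a vector within $2\sigma$ of $\frac1G\sum_{i\in\mathcal G}v_i$ with probability at least $1-\beta$. It uses $\widetilde O(1)$ rounds and has cost $\widetilde O((d+n)\min\{r/\sigma,n\})$.

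**Assumptions.** We use the smoothness and heterogeneity conditions of Gorbunov et al. (2023). Our $L^2$ corresponds to their $L^2+L_\pm^2$.

**Assumption 2.1.** For all $x,y$, $\ \frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$. Moreover, $f(x^0)-f_*\le\Delta$, where $f_*=\inf f$.

**Assumption 2.2.** For all $x$, $\ \frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

We write $S=L\Delta/\varepsilon^2$ and assume $S\ge1$.

**New Method: Byz-QVR.** Put
$$J=\max\{0,\lfloor\log_2(4\zeta/\varepsilon)\rfloor\},\qquad r_j=2^j\varepsilon/4,\qquad \sigma(r)=\frac{\varepsilon}{32(J+1)}+500\sqrt\delta\,r.$$

> **Algorithm 2: Byz-QVR.** For $t=0,1,\dots,\lceil11S\rceil$:
>
> 1. Broadcast $x^t$.
> 2. If $2^J$ divides $t$, sample $M'=\widetilde O(1)$ workers uniformly with replacement. They send their gradients, rounded to multiples of $\zeta/\sqrt d$. Broadcast the coordinate-wise median $z$ and set
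> $$g^t=z+\mathrm{QAgg}\big(\{\nabla f_i(x^t)-z\};\,6\zeta,\,\sigma(6\zeta)\big).$$
> 3. Otherwise, let $2^j$ be the largest power of two dividing $t$, and set
> $$g^t=g^{t-2^j}+\mathrm{QAgg}\big(\{\nabla f_i(x^t)-\nabla f_i(x^{t-2^j})\};\,r_j,\,\sigma(r_j)\big).$$
> 4. If $\|g^t\|\le3\varepsilon/4$, return $x^t$. Otherwise set $x^{t+1}=x^t-\frac\varepsilon{4L}\,g^t/\|g^t\|$.

**Challenges in the design.** A gradient difference over $2^j$ steps has size about $2^j\varepsilon$ and is needed once in $2^j$ steps. Under the linear cost of Lemma 2.1, all time scales are therefore equally cheap. Under a quadratic cost, the long scales would dominate. This is why the method combines quantum messages with many scales.

The difficulty with attacks is that a single arbitrary operation can destroy an accumulator. Here compression itself is the defence. A message supported on strings with $w_i$ ones has total excitation at most $w_i$, whoever prepared it. The Byzantine workers can thus disturb only a small fraction of the accumulators, until the accuracy reaches the order $\sqrt\delta\,r$.

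**General Non-Convex Functions.** Proofs are given in Appendices C and D.

**Theorem 2.1.** Let Assumptions 2.1 and 2.2 hold, let $\delta\le2/5$, and let $\varepsilon\ge C_1\sqrt\delta\,\zeta$ with $C_1=4\cdot10^4$. With probability at least $1-\beta$, Byz-QVR, run with $\max\{\zeta,\varepsilon/C_1\}$ in place of $\zeta$, returns $x$ with $\|\nabla f(x)\|\le\varepsilon$. It uses $\widetilde O(S)$ rounds and has cost
$$\widetilde O\left((d+n)\left(\frac{L\Delta}{\varepsilon^2}+\min\left\{n,\frac\zeta\varepsilon\right\}\right)\right).$$

The restriction $\varepsilon^2=\Omega(\delta\zeta^2)$ is unavoidable (Karimireddy et al., 2022).

**Theorem 2.2.** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $S\ge C$, $\zeta\ge C\varepsilon\log^3S$, and $\lambda=\min\{\sqrt n,\zeta/\varepsilon\}$. Suppose that a protocol finds $x$ with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$ whenever $\mathcal B=\emptyset$, every $f_i$ is $L$-smooth, and Assumptions 2.1 and 2.2 hold.

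**(a)** If the protocol is quantum and $d\ge CS\log S$, its cost is at least $c\,dS$.

**(b)** If the protocol is classical, $d\ge C\log^2S$ and $S\ge C\lambda$, its cost is at least $c\,\lambda dS$.

Suppose that $d\ge\max\{n,CS\log S\}$ and $C\log^3S\le\zeta/\varepsilon\le S/C$. Then the quantum communication complexity is
$$\widetilde\Theta(dL\Delta/\varepsilon^2)$$
for every $n\ge2$ and every $\delta$ allowed by Theorem 2.1. Classical protocols need $\widetilde\Omega(\lambda)$ times more.

**Functions Satisfying the Polyak–Łojasiewicz (PŁ) Condition.**

**Assumption 2.3.** For all $x$, $\ \|\nabla f(x)\|^2\ge2\mu(f(x)-f_*)$.

**Theorem 2.3.** Let Assumptions 2.1–2.3 hold, let $\delta\le2/5$, and let $\varepsilon_f>0$ satisfy $\varepsilon_f\ge C_1^2\delta\zeta^2/\mu$. With probability at least $1-\beta$, restarted Byz-QVR finds $x$ with $f(x)-f_*\le\varepsilon_f$ at cost $\widetilde O((d+n)(L/\mu+n))$.

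Conversely, let $\varepsilon_f\le\mu\Delta/(2L)$. Under the parameter conditions of Theorem 2.2 with $\varepsilon^2=\mu\Delta$, this task requires $\Omega(dL/\mu)$ qubits, and classical protocols require $\Omega(\lambda dL/\mu)$ bits.

**Limitations.** We count only the uplink, and we assume noiseless quantum channels. Each worker computes a full local gradient in each iteration. The constants are large, and the quantum bounds match only up to logarithms and in high dimension.

## A Detailed Related Work

**Byzantine robustness and compressed communication.** Besides the methods in Table 1, Li et al. (2026) combine robustness and compression with momentum. Unconditional communication bounds go back to Tsitsiklis & Luo (1987); see also Alistarh & Korhonen (2020) and Ghadiri et al. (2024). These bounds concern minimization and do not give the product of $d$ and $L\Delta/\varepsilon^2$.

**Quantum methods.** Gilboa et al. (2024) prove communication advantages for inference and gradient estimation in structured models. We know of no earlier tight quantum bound for general non-convex objectives. Our absorption step is a variant of the fractional-query gadget of Cleve et al. (2009). The idea that weak gates consume proportionally small resources appears in Cirac et al. (2001). Truncation to sparse strings is a form of Schumacher (1995) compression. We use these tools to aggregate across many workers, and show that they limit Byzantine influence.

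**Variance reduction.** Normalized steps with recursive estimators come from Fang et al. (2018). Nested and tree-shaped estimators come from Zhou et al. (2018) and Asi et al. (2021).

**Lower-bound techniques.** Hubáček & Yogev (2017) embed a verifiable path in a continuous function. We need an embedding whose function gap is linear in the path length, which leads to the multiscale construction of Appendix D.2. Including the parties' local inputs in a vertex follows Babichenko et al. (2019). Appendix D.3 uses factorization norms and the lifting of polynomial degree (Linial & Shraibman, 2009; Lee & Zhang, 2010; Sherstov, 2011). Appendix D.4 follows the pointer-chasing tradition (Nisan & Wigderson, 1993) and uses a density bound of Bobkov & Chistyakov (2014). Peng et al. (2026) spread each step over all components to obtain a factor $\sqrt n$ in the oracle model.

## B Useful Facts

**(F1) Chernoff bound.** If $X$ is a sum of independent indicators and $w\ge6\,\mathbb EX$, then $\Pr[X\ge w]\le2^{-w}$.

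**(F2) Pinelis (1994).** Martingale differences $X_1,\dots,X_M\in\mathbb R^d$ with $\|X_m\|\le a$ satisfy $\Pr[\|\sum_mX_m\|\ge u]\le2e^{-u^2/(2Ma^2)}$.

**(F3) Symmetric polynomials** (see Nisan & Szegedy, 1994). A symmetric function on $\{0,1\}^N$ of degree at most $W$ equals $\Phi(\sum_lu_l)$ for a univariate polynomial $\Phi$ of degree at most $W$. If the function is bounded by $2$ in absolute value and $N\ge2W^2$, then
$$|\Phi(1)-\Phi(0)|\le8W^2/N.$$
Indeed, Markov's inequality for $a=\max_{[0,N]}|\Phi'|$ gives $a\le2W^2(2+a/2)/N$.

**(F4) Sharp Young inequality.** For $m\ge1$ and bounded integrable functions on $\mathbb R^D$,
$$\|h_1*\dots*h_m\|_\infty\le(e/m)^{D/2}\prod_i\|h_i\|_{m/(m-1)}.$$
For $m=1$ this is trivial. For $m\ge2$, use Fourier inversion, Hölder's inequality, and Beckner's (1975) bound $\|\hat h\|_m\le(q^{1/q}m^{-1/m})^{D/2}\|h\|_q$ with $q=m/(m-1)$.

**(F5) Packing.** By comparing volumes, the unit ball of $\mathbb R^D$ contains at least $a^{-D}$ points at pairwise distance at least $a$.

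## C Further Details on Robust Aggregation

**Lemma C.1.** Suppose that the server absorbs the untruncated state of Definition 2.1 and repairs every miss. Then accumulator $c$ is rotated by exactly $e^{\mathrm i\theta_cZ/2}$. Misses are independent and have probability at most $p+b_c^2$. Moreover, $b_c^2\le\theta_c^2/(4p)$.

*Proof.* The two outcomes act on the accumulator by
$$K_{\rm hit}=\sqrt{1-p}\,a_cI+\mathrm i\sqrt p\,b_cZ,\qquad K_{\rm miss}=\sqrt p\,a_cI-\mathrm i\sqrt{1-p}\,b_cZ.$$
Both are scalar multiples of rotations about $Z$, so their probabilities do not depend on the accumulator. The first is proportional to $\cos(\theta_c/2)I+\mathrm i\sin(\theta_c/2)Z$. The second has probability $pa_c^2+(1-p)b_c^2$ and is determined by $(\theta_c,p)$. Given $\theta_c$, the server can therefore undo it and apply the intended rotation. The last claim holds because the unnormalized vector in Definition 2.1 has norm at least one. ∎

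**Lemma C.2 (Bias of a shot).** Under the assumptions of Lemma 2.1, put $\tilde v=\frac1n\sum_{i\in\mathcal G}\tilde v_i$. If $s>\sigma$ and $\|\tilde v-g\|\le s$, then, conditionally on the past,
$$\|\mathbb E\xi-(\tilde v-g)\|\le s/5.$$

*Proof.* Fix $O$ and let $\phi=\frac{\kappa\sqrt d}sO(\tilde v-g)$.

*Good workers.* Truncation and the limit on repairs matter only if $w_i<d$. In that case $p_i=q_i$ and $\|\theta_i\|^2\le q_i^2d$. By Lemma C.1, the untruncated state has at most $q_id/4$ ones and causes at most $5q_id/4$ misses in expectation. By (F1), removing truncation and the repair limit for all good workers changes the law of $y$ by at most
$$n(2^{-\Lambda/2}+2^{-\Lambda})\le\kappa^2$$
in total variation. We make this change.

Without Byzantine messages, accumulator $c$ would now end in the state $e^{\mathrm i\phi_c'Z/2}|+\rangle$, where $|\phi'_c-\phi_c|\le\kappa^2$ accounts for rounding. Its measurement would have mean $\sin\phi_c'$.

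*Byzantine workers.* The bound on the reports gives
$$\sum_{i\in\mathcal B}q_i\le2\kappa\delta r^2/\sigma^2\le\kappa^4,\qquad \sum_{i\in\mathcal B}w_i\le8\kappa^4d+n(\Lambda+1)\le9\kappa^4d.$$
Purify the joint state of their decoded messages and their memory. Let $\Omega_c$ be the squared norm of its component in which some Byzantine qubit of coordinate $c$ equals one. Message $i$ is supported on strings with at most $w_i$ ones, so $\sum_c\Omega_c\le9\kappa^4d$.

Fix $c$ with $\Omega_c<1$. Deleting that component and renormalizing changes the state by $\sqrt{\Omega_c}$ in trace distance. Afterwards, all Byzantine qubits of coordinate $c$ equal $|0\rangle$, and the gates they control do nothing. They cause a miss with probability at most $\sum_{\mathcal B}p_i\le\kappa^4$. If they cause none, no Byzantine reply affects accumulator $c$. Hence
$$\big|\mathbb E[y_c\mid O]-\phi_c\big|\le2\kappa^2+2\sqrt{\Omega_c}+2\kappa^4+\kappa^2+|\phi_c|^3/6.$$
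This also holds when $\Omega_c=1$, since $|y_c-\sin\phi_c|\le2$.

*Averaging over $O$.* The vector $\phi$ is uniform on a sphere of radius at most $\kappa\sqrt d$, so $\mathbb E\phi_c^6\le15\kappa^6$. Therefore
$$\mathbb E\big\|\mathbb E[y\mid O]-\phi\big\|\le10\kappa^2\sqrt d.$$
Multiplying by $s/(\kappa\sqrt d)$ proves the lemma. ∎

*Proof of Lemma 2.1.* The case $\sigma\ge r$ is immediate. Otherwise,
$$\sum_iR_i\le2nr+2\delta nr^2/\sigma\le3nr,$$
so the server does not abort.

Initially $\|\tilde v-g\|\le r=s$. Each shot has $\|\xi\|=s/\kappa$. By Lemma C.2 and (F2), the invariant $\|\tilde v-g\|\le s$ survives one pass through the loop except with probability $2e^{-M\kappa^2/128}$. There are $\lceil\log_2(r/\sigma)\rceil$ passes, so $M=\widetilde O(1)$ suffices to obtain $\|\tilde v-g\|\le\sigma$ at the end.

Since $(a-R)_+\le a^2/(4R)$, clipping moves the good mean by at most $\sigma/4$. Dividing by $n$ instead of $G$ moves it by at most $\delta r\le\sigma/500$. The total error is below $2\sigma$.

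A shot takes two rounds and costs $\widetilde O(\sum_iw_i)$, including repairs. Finally,
$$\sum_iw_i\le\min\{nd,\ 24\kappa dr/s+n(\Lambda+1)\}\le d\min\{n,r/\sigma\},$$
and padding adds only $O(n\log(2n))$ to $d$. ∎

## D Missing Proofs and Details From Section 2

### D.1 General Non-Convex Functions: Proof of Theorem 2.1

We may assume $\zeta\ge\varepsilon/C_1$, since this replacement preserves the hypotheses.

*The median.* Let $\sigma_c^2$ be the variance of coordinate $c$ of the good gradients, so that $\sum_c\sigma_c^2\le\zeta^2$. With probability at least $\frac35\cdot\frac{15}{16}=\frac9{16}$, a sampled worker is good and lies within $4\sigma_c$ of the mean in that coordinate. By Hoeffding's inequality, and allowing for rounding, $\|z-\nabla f(x^t)\|\le5\zeta$ except with probability $de^{-M'/128}$. The norm bound $6\zeta$ in line 2 is then valid.

Good gradients have norm at most $\sqrt n\,\zeta+\sqrt{2L\Delta}+t\varepsilon/4$. Each sampled gradient therefore takes $\widetilde O(d)$ bits.

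*The estimator.* The norm bound $r_j$ in line 3 follows from Assumption 2.1 and the step length. Choose $M$ and $M'$ so that all medians and all calls of QAgg succeed with probability at least $1-\beta$.

Passing from $t$ to $t-2^j$ clears the lowest nonzero binary digit of $t$. Thus $g^t$ is the sum of one estimate from line 2 and increments with distinct indices $j<J$. Since $\sum_{j<J}r_j\le\zeta$,
$$\|g^t-\nabla f(x^t)\|\le\varepsilon/16+7000\sqrt\delta\,\zeta\le\varepsilon/4.$$

*Descent.* Any returned point is therefore $\varepsilon$-stationary. The function $f$ is $L$-smooth, so every step decreases it by at least
$$\frac\varepsilon{4L}\cdot\frac\varepsilon2-\frac L2\Big(\frac\varepsilon{4L}\Big)^2=\frac{3\varepsilon^2}{32L}.$$
Hence the method returns within the allotted iterations.

*Cost.* Each index $j<J$ occurs $O(S/2^j)$ times and costs $\widetilde O((d+n)2^j)$ each time. Line 2 occurs $1+O(S/2^J)$ times and costs $\widetilde O((d+n)(1+\min\{n,\zeta/\varepsilon\}))$ each time. Summing and using $\zeta/\varepsilon\le2^J$ completes the proof. ∎

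### D.2 Key Lemma: A Smooth Function That Hides a Chain of Pointers

From here on, $O(\cdot)$ hides absolute constants only. Fix $k\ge1$ and $\rho=2^{-33}$.

**Tokens.** The procedure $\mathrm{Run}(j)$ places a new token of level $j$. If $j\ge1$, it then does the following twice:

1. Call $\mathrm{Run}(j-1)$.
2. Place a new token of level $j$.
3. Remove the token left by $\mathrm{Run}(j-1)$.
4. Remove the older token of level $j$.

Execute $\mathrm{Run}(k)$ and number the tokens $1,\dots,T$ in order of placement. Then $T<2^{k+2}$, exactly $2^k$ tokens have level $0$, and only token $T$ is never removed.

Each placement or removal is an *event*, and the affected token is its *target*. Its *source* is the token placed most recently before the event. The first event has no source. A source is present throughout its event, and its level differs from the target's by at most one.

Write $t\to s$ if $t$ is the source of an event with target $s$. A token points to its successor, if there is one, and to at most two earlier tokens.

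**Tables.** For an even integer $D_*$ with $(k+1)(D_*+2)\le d/4$, put
$$D(j)=2\lceil2^{-j}d/32\rceil+D_*,\qquad \ell(j)=9\cdot2^j/(j+3)^2.$$
Then $D(0)\ge d/16$ and $2+2\sum_{j\le k}D(j)\le d$. Consecutive values of $D(j)$ differ by a factor of at most two. Also $\ell(0)=1$ and $\frac98\le\ell(j+1)/\ell(j)\le2$. We write $D_t,\ell_t$ for the values at the level of token $t$.

Token $t$ has a public set of *cells* $\mathcal C_t$. These are points of the unit ball of $\mathbb R^{D_t}$ at pairwise distance at least $8\rho$. A *table* contains a start vector $a^1\in\mathbb R^{D_1}$. For each $t$ and $v\in\mathcal C_t$, it also contains a flag $b_{t,v}\in[0,1]$ and a vector $a^s_{t,v}\in\mathbb R^{D_s}$ for every $t\to s$.

The tables of $n$ workers are *regular with secrets* $p_t\in\mathcal C_t$ if all their vectors have norm at most $12\sqrt n$, and their entrywise average has vectors of norm at most $12$ and satisfies
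$$a^1=p_1,\qquad a^s_{t,p_t}=p_s,\qquad b_{t,p_t}=1,\qquad b_{t,v}\le\tfrac12\ \text{ for }v\ne p_t.$$

**Lemma D.1.** There is an affine map from tables to functions on $\mathbb R^d$ with the following properties. Let $F_1,\dots,F_n$ come from regular tables, let $F$ be their average, and let $F^0$ come from the zero table.

1. $F^0$ is $O(1)$-smooth, $F_i$ is $O(\sqrt n)$-smooth, and $\|\nabla F_i-\nabla F^0\|=O(\sqrt n+k^3)$.
2. A fixed rule recovers $p_T$ from any $x$ with $\|\nabla F(x)\|\le1/10$.
3. $F(0)=O(2^k)$ and $0\le F\le O(2^k)\|\nabla F\|^2$.

*Proof.* **Construction.** The variables are a clock $\tau\in\mathbb R$, a credit $y\in\mathbb R$, and two registers $X\in\mathbb R^{D(j)}$ per level. Other coordinates are ignored. The credit is pushed upward and the clock follows it. Credit is penalized whenever a token present at time $\tau$ is missing from its register.

The first and third tokens of a run use one register of their level, and the second uses the other. Thus tokens that are present together use different registers. Write $u=X/\ell(j)$ for a rescaled register and $u_t$ for that of token $t$.

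Let $A=8/\rho^2$ and $B=1000A$. An event with target $t$ consists of a lead-in of length $B\ell_t$, a *core* of length $\ell_t$, and a lead-out of length $B\ell_t$. Events run consecutively from time $5\ell(k)$ to a time $H$.

The duration of $\mathrm{Run}(j)$ is at most twice that of $\mathrm{Run}(j-1)$ plus $7(2B+1)\ell(j)$. Since $\sum_j2^{-j}\ell(j)<\infty$, it is $O(2^j)$. In particular, $H=O(2^k)$.

Define a smooth step $\vartheta(z)$ by the values $0$, $2z^2$, $1-2(1-z)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively. We use rescaled copies of $\vartheta$ to define two families of switches:

- $w_t(\tau)$ rises from $0$ to $1$ over the core of the placement of $t$, and falls to $0$ over the core of its removal.
- $\chi_e(\tau)$ rises from $0$ to $1$ over the lead-in of event $e$, and falls to $0$ over its lead-out.

Suppose that $t$ is the $\iota$-th token placed directly by a run that starts at time $a$, where $\iota\in\{1,2,3\}$. Put $y_t=a-(2+\iota)\ell_t\ge0$. Then
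$$y_s+\ell_s\le y_t\quad\text{whenever }s\text{ is the source of the removal of }t.\tag{1}$$
This is an equality if $s$ and $t$ belong to the same run. If $t$ belongs to a sub-run, then $y_t$ exceeds the start time of the run of $s$.

Let $y_t^+$ be $5$ plus the end time of the removal of $t$, and let $y_T^+=H+5$. Define
$$h_t(y)=16\int_{-\infty}^y\vartheta\Big(\frac{z-y_t}{\ell_t}\Big)\,\vartheta\Big(1+\frac{y_t^+-z}{\ell_t}\Big)\,dz.$$
Then $h_t'=16$ on $[y_t+\ell_t,y_t^+]$, and $0\le h_t=O(2^j)$ for a token of level $j$.

The table enters through two sums of disjointly supported bumps:
$$P_t(u)=1-\sum_{v\in\mathcal C_t}b_{t,v}\,\vartheta\Big(\frac{3\rho-\|u-v\|}{2\rho}\Big),\qquad R_{s\to t}(u)=\sum_{v\in\mathcal C_s}a^t_{s,v}\,\vartheta\Big(\frac{3\rho-\|u-v\|}{\rho}\Big).$$
For the first event, use the constant $R\equiv a^1$.

Let $\varphi_0(r)=\int_0^r\vartheta(4-z)\,dz$ and $\varphi(u)=\varphi_0(\|u\|)\,u/\|u\|$. Thus $\varphi(u)=u$ for $\|u\|\le3$, and $\|\varphi\|\le3.5$. Put $g(u,a)=\frac12\|\varphi(u)\|^2-\langle\varphi(u),a\rangle$.

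Define nonnegative functions $U,V$ by $U(H+4)=V(0)=0$ and
$$U'(y)=-1+\min\{y,0\}+(y-H-3)_+,\qquad V'(z)=\min\{z,2\}+(z-H)_+.$$
The function associated with a table is
$$\begin{aligned}&U(y)+V(\tau-y)+\sum_{\rm registers}\frac{A\ell}2(\|u\|-2)_+^2\\&\qquad+\sum_tw_t(\tau)h_t(y)P_t(u_t)+\sum_eA\ell_t\,\chi_e(\tau)\,g\big(u_t,R_{s\to t}(u_s)\big),\end{aligned}$$
where $s,t$ in the last sum are the source and target of $e$. We call the three sums the confinement, the penalties and the guides. The expression is affine in the table, so $F$ comes from the average table.

**Property 1.** Near any point, only $O(1)$ guides and $O(1)$ penalties per level are nonzero. The radial maps above have bounded, Lipschitz derivatives in operator norm, uniformly in the dimension.

A penalty of level $j$ therefore has gradient $O(2^j/\ell(j))=O((j+3)^2)$. Its smoothness constant is $O(2^j/\ell(j)^2)=O((j+3)^42^{-j})$, which is summable over $j$. A guide has gradient and smoothness constant $O(1+a_{\max})$, where $a_{\max}$ bounds the table's vectors. The remaining terms are $O(1)$-smooth and do not depend on the table. This proves Property 1.

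**Property 2.** Call $t$ *held* if $\|u_t-p_t\|<2\rho$. For the average table, $\|\nabla P_t\|\le1/\rho$ and
$$P_t(u)=\frac{(\|u-p_t\|-\rho)_+^2}{2\rho^2}\ \text{ if }\|u-p_t\|\le2\rho,\qquad P_t(u)\ge\tfrac12\ \text{ otherwise}.\tag{2}$$
If $s$ is held, then $R_{s\to t}$ is locally constant and equal to $p_t$.

We have
$$\partial_\tau F=V'(\tau-y)+\mathcal W+\mathcal S,\qquad \partial_yF=U'(y)-V'(\tau-y)+\Sigma.$$
Here $\Sigma=\sum_tw_th_t'P_t$ has nonnegative terms, and $\mathcal W=\sum_tw_t'h_tP_t$ has at most one nonzero term. The term $\mathcal S$ comes from $\chi_e'$. Since $|g|\le50$, it satisfies $|\mathcal S|\le0.1$.

Suppose that $\|\nabla F\|\le0.1$ and, for a contradiction, that $\tau\le H$.

*Step 1: bounds on the forces.* If $y<0$, then $\Sigma=\mathcal W=0$ and $\partial_\tau F+\partial_yF\le-0.9$. So $y\ge0$. If $y>\tau+2$, then $\partial_yF>1$. So $y\le\tau+2$. It follows that
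$$U'=-1,\qquad |V'|\le2,\qquad \Sigma\le4,\qquad |\mathcal W|\le3.$$
By (2), every token with $w_t=1$ and $y\ge y_t+\ell_t$ is held, because then $16P_t\le4$.

*Step 2: guides work.* Suppose that $\tau$ lies in the core of an event with target $t$, whose source is held or absent. We claim that $P_t(u_t)=0$.

The gradient in the target's register is
$$\frac{w_th_t}{\ell_t}\nabla P_t(u_t)+A\nabla\Psi(u_t),\qquad \Psi(u)=g(u,p_t)+\tfrac12(\|u\|-2)_+^2.$$
For $\|u\|\le2$ we have $\nabla\Psi=u-p_t$. For $r=\|u\|>2$, the radial derivative of $\Psi$ is at least $\varphi_0'(r)+r-2\ge1$.

If $\rho<\|u_t-p_t\|\le2\rho$, both terms are nonnegative multiples of $u_t-p_t$. The gradient then exceeds $A\rho$, which is impossible.

If $\|u_t-p_t\|>2\rho$, Step 1 and (2) give $w_th_t'\le8$ and $|w_t'|h_t\le6$. We deduce that $w_th_t\le8\ell_t$:

- If $y\le y_t+\ell_t$, then $h_t\le\ell_th_t'$.
- Otherwise $h_t'=16$, so $w_t\le\frac12$, and hence $w_t\le\ell_t|w_t'|$.

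The gradient is then at least $2A\rho-8/\rho>1$, which is again impossible. Thus $\|u_t-p_t\|\le\rho$, proving the claim.

*Step 3: the credit is close to the clock.* A negative $\mathcal W$ requires $\tau$ to lie in the core of a removal, with $y>y_t$ and $P_t>0$. By (1) and Step 1, the source is then held, contradicting Step 2. So $\mathcal W\ge0$. Hence $V'(\tau-y)\le0.2$, that is, $y\ge\tau-0.2$.

*Step 4: the contradiction.* Every token with $w_t>0$ now has $y\ge y_t+2\ell_t$. Consequently $h_t'=16$ and $h_t\ge16\ell_t$. All tokens with $w_t=1$ are held, including the current source. By Step 2, $\mathcal W=0$, and only tokens with $w_t=1$ contribute to $\Sigma$.

The gradient in the register of such a token is $(h_t/\ell_t)\nabla P_t$ plus a nonnegative multiple of $u_t-p_t$. By (2), its squared norm is at least $512P_t/\rho^2\ge16P_t$. Summing over registers gives
$$\Sigma\le\|\nabla F\|^2.\tag{3}$$
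Then $\partial_\tau F+\partial_yF\le-1+0.1+0.01$, a contradiction.

Therefore $\tau>H$. There, all guides vanish and only the penalty of $T$ remains. The two partial derivatives give $|\tau-y|\le0.1$ and $U'(y)+\Sigma\le0.2$. Thus $H-0.1\le y\le H+4.2$ and $16P_T=\Sigma\le1.2$. So $T$ is held, and $p_T$ is the cell nearest to $u_T$.

**Property 3.** We have $F(0)=U(0)=H+3.5$. The function $F$ is smooth and bounded below, so its near-minimizers have small gradient. They therefore lie in $\{\tau>H\}$, where every term is nonnegative. Hence $F\ge0$.

Suppose first that $\|\nabla F\|\le0.1$. Then (3) holds as before, so the penalty is $O(2^k)\|\nabla F\|^2$. Also $|U'|\le3\|\nabla F\|<1$, so $U=U'^2/2$, and $V=(\partial_\tau F)^2/2$. Each confinement term is at most $\ell\,\|\nabla_XF\|^2$. The claim follows in this case.

Suppose now that $\|\nabla F\|>0.1$. The penalties and guides total $O(2^k)$. A confinement term is at most $2A\ell$ if $\|u\|\le4$. Otherwise it is at most $\ell\,\|\nabla_XF\|^2$, because no other term has a radial derivative there. Finally,
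$$U+V\le3H+4+(U'^2+V'^2)/2,\qquad |U'|,|V'|\le2\|\nabla F\|+O(k^3).$$
Thus $F=O(2^k)(1+\|\nabla F\|^2)=O(2^k)\|\nabla F\|^2$. ∎

### D.3 Quantum Protocols

**Lemma D.2.** Let $n=2$ and $d\ge Ck2^k$ for a large absolute constant $C$. For suitable cells, every quantum protocol that outputs $p_T$ with probability at least $2/3$ on all regular tables has cost $\Omega(2^kd)$.

*Proof.* **Encoding.** Let $N$ be the least power of two with $N\ge2^{T+7}(Td)^2$. Put $h=3\log_2N+1$ and $D_*=64h$. The assumption on $d$ makes this choice of $D_*$ admissible. Let
$$\mathbb K=\mathbb F_{2^h},\qquad m_t=\lfloor D_t/(4h)\rfloor\ge16,\qquad W=\sum_thm_t.$$
Then $2^kd/128\le W\le Td$.

For each token $t$ and each *name* $v\in[N]$, worker 1 holds $x_{t,v}\in\mathbb K^{1+m_t}$ and worker 2 holds $y_{t,v}\in\mathbb K^{m_t}$. These define an array
$$z_{t,v}=\gamma(x_{t,v},y_{t,v}),\qquad \gamma((x_0,x'),y)=x_0+\langle x',y\rangle.$$
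Uniform inputs give a uniform array. We read each entry as one bit followed by three names.

Fix a name $v_1$. Choose $v_2,\dots,v_T$ and a sign $\omega$ independently and uniformly. In the *chain array*, entry $(t,v_t)$ contains the bit $1$ and the names $v_s$ for $t\to s$. For $t=T$, it stores $\omega$ in place of the successor's name. All other entries are zero. For $I\subseteq[T]$, let $z_I$ be the chain array with the entries of tokens outside $I$ set to zero.

**Reduction to tables.** By (F5), we can encode the pairs $(v,x)$ by points $c(v,x)$, and the strings $y$ by points $c'(y)$, in the unit ball of $\mathbb R^{D_t/2}$ with separation $1/2$. The cells of $t$ are the points $(c(v,x),c'(y))/\sqrt2$. At the cell $(v,x,y)$:

- Worker 1's flag is one if $x=x_{t,v}$ and $\gamma(x,y)\ne0$, and zero otherwise.
- Worker 2's flag is one if $y=y_{t,v}$, and zero otherwise.
- For $t\to s$, both workers read the corresponding name $v'$ from $\gamma(x,y)$. Their vectors are $\sqrt2\,(c(v',x_{s,v'}),0)$ and $\sqrt2\,(0,c'(y_{s,v'}))$.

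The start vectors are defined in the same way from $v_1$.

If the inputs encode $z_{[T]}$, these tables are regular, and $p_T$ reveals $z_{T,v_T}$ and hence $\omega$. A protocol as in the lemma thus guesses $\omega$ with probability at least $2/3$. Suppose that its cost is $Q\le W/16$. Let $\mathcal A(x,y)$ be the probability that it guesses $+1$ on the complete inputs $x,y$.

**Factorization.** Teleportation replaces the uplink by $2Q$ classical bits. Fix a string $m\in\{0,1\}^{2Q}$. Run the server alone, feeding it $m$ as the replies, and store its outgoing messages for later delivery. The resulting joint state does not depend on the inputs. Let $\psi_m$ purify it.

Each worker can then process its messages in order and test whether its replies agree with $m$. Denote the operators of these tests by $E_x^m$ and $E'^m_y$, and that of the server's guess $+1$ by $E''$. They act on different registers, and
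$$\mathcal A(x,y)=\sum_m\langle E_x^m\psi_m,\ E'^m_yE''\psi_m\rangle.$$
So $\mathcal A$ is a sum of $4^Q$ inner products $\langle a_x,b_y\rangle$ with $\|a_x\|,\|b_y\|\le1$.

**Approximation by low degree.** Put $P(z)=\mathbb E[\mathcal A(x,y)\mid\text{the inputs encode }z]$ for uniform inputs. Expand $P$ in the additive characters $\chi_\xi(z)$. Give $\xi$ the weight
$$|\xi|=\sum_{(t,v):\,\xi_{t,v}\ne0}hm_t.$$

For an $X\times Y$ matrix $M$ and vectors of norm at most one, $|\mathbb E_{x,y}M_{xy}\langle a_x,b_y\rangle|\le\|M\|/\sqrt{XY}$. A nontrivial character of $\gamma$ defines a sign matrix with orthogonal columns, for which this ratio is $2^{-hm_t/2}$. For the trivial character it is one. The ratio multiplies under tensor products, so $|\hat P(\xi)|\le4^Q2^{-|\xi|/2}$. Therefore
$$\sum_{|\xi|\ge W}|\hat P(\xi)|\le4^Q2^{-W/4}\prod_{t,v}\big(1+2^{h-hm_t/4}\big)\le e\,2^{-W/8}\le\tfrac1{12},$$
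where we used $TN2^{-3h}\le1$.

Let $\tilde P$ keep only the characters of weight below $W$. Then $|\tilde P|\le2$ on all arrays, and
$$\mathbb E[\omega\tilde P(z_{[T]})]\ge\tfrac16-\tfrac1{12}=\tfrac1{12}.\tag{4}$$
Every retained character involves fewer than $W$ entries and ignores all entries of at least one token. The latter property gives
$$\sum_{I\subseteq[T]}(-1)^{|I|}\tilde P(z_I)=0.\tag{5}$$

**A broken chain hides its end.** We claim that
$$\big|\mathbb E[\omega\tilde P(z_I)]\big|\le8W^2/N\qquad\text{for }I\ne[T].\tag{6}$$
Choose $s\notin I$. If $s=T$, the array is independent of $\omega$. Otherwise, condition on $v_1,\dots,v_s$ and $\omega$. This fixes the entries of all tokens up to $s$.

Choose independent uniform permutations $\pi_t$ of $[N]$ for $t>s$. They define $N$ disjoint copies of the remainder of $z_I$. Copy $l$ uses the names $\pi_t(l)$ in place of $v_t$ for $t>s$. For $u\in\{0,1\}^N$, include copy $l$ in the array exactly when $u_l=1$.

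Each entry depends on at most one $u_l$. Averaging $\tilde P$ over the permutations thus gives a symmetric function of $u$ of degree below $W$, bounded by $2$. With one copy, the array has the conditional law of $z_I$. With no copy, it does not depend on $\omega$. So (F3) gives (6).

Combining (4)–(6) yields $\frac1{12}\le2^T\cdot8W^2/N\le\frac1{16}$, a contradiction. Hence $Q>W/16$. ∎

### D.4 Classical Protocols

Once the random coins are fixed, the inputs that produce a given classical uplink transcript $\pi$ form a product set $\prod_iS_i^\pi$.

A *sharing* of $p\in\mathbb R^D$ gives worker $i$ the vector $p+g_i-\frac1n\sum_lg_l$. Here the $g_i$ are independent with law $\nu=\mathcal N(0,\frac nDI)$. We also write $\nu$ for its density.

**Lemma D.3.** Let $p$ be uniform on $N$ points of the unit ball, and let $n\ge2$ workers hold a sharing of $p$. After a classical protocol of cost $(n-1)D$, a fixed worker sees the transcript and lists at most $K$ points. Then $p$ is listed with probability at most $K8^D/N$.

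*Proof.* Fix the coins and let worker 1 make the list. Put $m=n-1$.

A sharing has the law $\nu^n$ conditioned on the sum being $np$. A product set $\prod_iS_i$ therefore has probability $(h_1*\dots*h_n)(np)/\nu^{*n}(np)$, where $h_i=\nu\mathbf 1_{S_i}$. The denominator is at least $(en)^{-D/2}\|\nu\|_\infty$. By (F4), the numerator is at most
$$\nu(S_1)\,(e/m)^{D/2}\,\|\nu\|_\infty\prod_{i\ge2}\nu(S_i)^{1-1/m}.$$

For each transcript $\pi$ and candidate $p$, apply this with $S_1$ equal to the part of $S_1^\pi$ on which $p$ is listed. Sum over $p$ and $\pi$, and use $(e^2n/m)^{D/2}\le4^D$. The success probability is at most
$$\frac{K4^D}N\sum_\pi\Big(\prod_i\nu(S_i^\pi)\Big)^{1-1/m}\le\frac{K4^D}N\,(2^{mD})^{1/m}.$$
The last step is Hölder's inequality over at most $2^{mD}$ transcripts. ∎

**Lemma D.4.** Let $n\ge2$ and $d\ge Ck(k+\log n)$ for a large absolute constant $C$. For suitable cells, every classical protocol that outputs $p_T$ with probability at least $2/3$ on all regular tables has cost $\Omega(n2^kd)$.

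*Proof.* **The input distribution.** Let $D_*$ be the least even integer with $2^{D_*}\ge10^3nTd$, which is admissible, and put $\eta=2^{-D_*}$. By (F5), we may take $|\mathcal C_t|=2^{30D_t}$. Fix $p_1$ and use it as every start vector. Choose the other secrets independently and uniformly.

In a *null* cell of token $t$, each worker independently has a Bernoulli$(2^{-16D_t})$ flag and independent vectors with laws $\mathcal N(0,\frac n{D_s}I)$. In a *planted* cell, all flags are one and the vectors are independent sharings of the secrets $p_s$, $t\to s$. In *world $t$*, the cells $p_1,\dots,p_t$ of tokens $1,\dots,t$ are planted, and all other cells are null. Cells are independent given the secrets.

In a null cell, more than half of the flags equal one with probability at most $16\cdot2^{-32D_t}$. A vector with law $\mathcal N(0,I/D_s)$ has norm above $11$ with probability at most $e^{-50D_s}\le2^{-36D_t}$. By a union bound, world $T$ is regular with probability at least $0.99$.

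For fixed secrets, compare one worker's share of a planted cell with its share of a null cell. Under the null law, the likelihood ratio has second moment at most $\Gamma_t=2^{22D_t}$. Indeed, the flag contributes the factor $2^{16D_t}$, and each of at most three vectors contributes at most
$$(1-n^{-2})^{-D_s/2}e^{D_s/(n+1)}\le2^{D_s}\le2^{2D_t}.$$

**The induction.** Put $Q_1=0$ and $Q_{t+1}=Q_t+(n-1)D_{t+1}$. Then $(n-1)2^kd/16\le Q_T\le nTd$. Fix a deterministic protocol of cost $Q_T$, padding it if necessary, and let $\Pi_t$ be its first $Q_t$ bits.

Consider the tuple $(p,U,z,\Pi_t)$. Here $p$ is the sequence of secrets, $U=(U_i)$ consists of the workers' tables for tokens before $t$, and $z=(z_i)$ is the content of cell $p_t$. In the *ideal law*, $(p,U,\Pi_t)$ comes from world $t-1$ and $z$ is then planted afresh. Let $e_t$ be the total variation distance between this law and the law in world $t$. Clearly $e_1=0$.

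*Step 1: the next secret is hard to list.* In world $t<T$, suppose that each worker lists at most $2\cdot2^{25D_{t+1}}$ cells, using its input and $\Pi_{t+1}$. We claim that
$$\Pr[\text{some list contains }p_{t+1}]\le e_t+n\eta.\tag{7}$$

Given the tuple, the workers' remaining inputs are independent. Worker $i$ can sample its remainder from the null law, conditioned on its whole input lying in $S_i^{\Pi_t}$. This uses only $(p_t,U_i,z_i,\Pi_t)$. If the conditioning event has probability zero, it samples without conditioning. The workers can then continue the protocol from $\Pi_t$.

Starting this procedure from the ideal law changes the probability in (7) by at most $e_t$. Under that law, $p_{t+1}$ and its sharing in $z$ are independent of $(p_t,U,\Pi_t)$ and of the rest of $z$. After conditioning on the latter variables, the procedure is a randomized protocol of cost $(n-1)D_{t+1}$ on that sharing. Lemma D.3 bounds each worker's success probability by $2\cdot2^{-2D_{t+1}}\le\eta$. This proves (7).

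*Step 2: an unlisted cell can be planted unnoticed.* Let $t\ge2$. Given $U_i$ and $\Pi_t=\pi$, let $s_i$ be the null probability that worker $i$'s input lies in $S_i^\pi$. Let $r_{i,v}(z_i)$ be the same probability with its share of cell $v\in\mathcal C_t$ fixed to $z_i$, divided by $s_i$. Thus $r_{i,v}$ is the conditional density of that share with respect to the null law.

The transcript has conditional probability $\prod_is_i$ in the ideal law and $\prod_is_ir_{i,p_t}(z_i)$ in world $t$. Therefore
$$e_t=\mathbb E_{\rm ideal}\Big(1-\prod_ir_{i,p_t}(z_i)\Big)_+\le\mathbb E_{\rm ideal}\min\Big\{1,\sum_i\big(1-r_{i,p_t}(z_i)\big)_+\Big\}.\tag{8}$$

There are at most $2^{Q_t}$ transcripts. So, except with probability $\eta$, all $s_i$ are at least $\eta2^{-Q_t}$. Let $I_{i,v}=\mathbb E_{\rm null}[r_{i,v}\ln r_{i,v}]$. Relative entropy with respect to a product measure is superadditive, so in that case
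$$\sum_vI_{i,v}\le\ln(1/s_i)\le1/\eta.$$
If $s_i\ge\eta2^{-Q_t}$, let worker $i$ list the cells with $I_{i,v}>\eta^2/(2\Gamma_t)$. Otherwise let its list be empty. The list has at most $2\Gamma_t/\eta^3\le2\cdot2^{25D_t}$ elements.

For a cell below the threshold, Cauchy–Schwarz and the inequality $(1-r)_+^2\le2(r\ln r-r+1)$ give
$$\mathbb E_{\rm planted}(1-r_{i,v})_+\le\sqrt{2\Gamma_tI_{i,v}}\le\eta.$$
Apply (7) in world $t-1$ and substitute into (8). This gives $e_t\le e_{t-1}+(2n+1)\eta$.

*Conclusion.* The output is a function of $\Pi_T$. By the definition of $e_T$ and by (7), it equals $p_T$ in world $T$ with probability at most
$$e_T+e_{T-1}+n\eta\le6nT\eta<0.01.$$
Averaging over the coins extends this bound to randomized protocols. Since world $T$ is regular with probability at least $0.99$, a correct protocol must cost more than $Q_T$. ∎

### D.5 Proof of Theorem 2.2

Translate so that $x^0=0$. We use the construction with $n'$ parties. For (a), take $n'=2$. For (b), take $n'=\min\{n,\lfloor c'\zeta^2/\varepsilon^2\rfloor\}$, where $c'$ is a small absolute constant. For large $C$, we have $n'\ge2$, and in case (b) also $\sqrt{n'}=\Theta(\lambda)$. Let $k\ge1$ be the largest integer with $2^k\le c'S/\sqrt{n'}$.

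Assign $m=\lfloor n/n'\rfloor$ workers to each party. A worker of party $l$ receives
$$\tilde F_i=F^0+\frac n{mn'}(F_l-F^0),$$
and any remaining worker receives $\tilde F_i=F^0$. The average is $F$. Since $n/(mn')\le2$, all these functions are $L_0$-smooth for some $L_0=O(\sqrt{n'})$.

Each party can simulate its workers, and the server can simulate the remaining ones, at no extra cost. Define
$$f_i(x)=\frac{100\varepsilon^2L_0}L\,\tilde F_i\Big(\frac{Lx}{10\varepsilon L_0}\Big).$$
Each $f_i$ is $L$-smooth, and gradients are multiplied by $10\varepsilon$. For small $c'$ and large $C$, Lemma D.1 gives
$$f(0)-f_*\le\Delta,\qquad \|\nabla f_i-\nabla f\|=O\big(\varepsilon(\sqrt{n'}+k^3)\big)\le\zeta,\qquad f-f_*\le\frac\Delta{2\varepsilon^2}\|\nabla f\|^2.\tag{9}$$

Every $\varepsilon$-stationary point reveals $p_T$. The conditions on $d$ imply those of Lemmas D.2 and D.4, because $2^k\le S$ and $n'\le S^2$. These lemmas give the cost $\Omega(2^kd)=\Omega(dS)$ in case (a), and $\Omega(n'2^kd)=\Omega(\lambda dS)$ in case (b). ∎

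### D.6 Functions Satisfying the Polyak–Łojasiewicz Condition: Proof of Theorem 2.3

Put $\Delta_l=2^{-l}\Delta$. While $\Delta_l>\varepsilon_f$, run Byz-QVR from the current point with gap bound $\Delta_l$ and accuracy $\varepsilon_l=\sqrt{\mu\Delta_l}$. Since $\varepsilon_l\ge C_1\sqrt\delta\,\zeta$, Theorem 2.1 applies with $S=L/\mu$. By Assumption 2.3, the new gap is at most $\varepsilon_l^2/(2\mu)=\Delta_{l+1}$. A union bound over the logarithmically many runs proves the upper bound.

For the lower bounds, take $\varepsilon^2=\mu\Delta$ in Appendix D.5. By (9), the hard instances satisfy Assumption 2.3. By $L$-smoothness, $f(x)-f_*\le\mu\Delta/(2L)$ implies $\|\nabla f(x)\|\le\varepsilon$. The bounds of Theorem 2.2 therefore apply with $S=L/\mu$. ∎
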